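# The frustration of synchronization via contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronization via contraction maps measurements over a Cartan motion group to a compact group and solves the problem there. The map is only approximately a homomorphism, so exact measurements become inconsistent. We determine how inconsistent they can become. For rigid motions of $\mathbb R^d$, the optimal least squares cost on any graph is at most $1-1/d$ times the energy of the scaled translations. Large grids approach this bound although their edges are arbitrarily short. On these grids the optimal solution retains only a fraction $1/d$ of the translations, and in the plane it collapses locally onto a great circle. We compute the sharp constant for every irreducible Cartan motion group of classical type. In each case it is attained by solutions that lie on a maximal torus. We show that this fails for the exceptional group $G_2$.

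## 1 Introduction

Synchronization over a group asks for unknown elements $g_i$, placed at the vertices of a graph, given measurements $g_{ij}$ of the ratios $g_ig_j^{-1}$ along its edges. Over a compact group, a unitary representation turns this into a matrix problem, to which spectral and semidefinite methods apply [2, 16]. The group $\mathrm{SE}(d)$ of rigid motions has no faithful unitary representation of finite dimension.

Özyeşil, Sharon and Singer [14] overcome this difficulty by group contraction. They divide the translations by a parameter $\lambda$ and bend them into rotations, which gives a map $\Psi_\lambda\colon \mathrm{SE}(d)\to\mathrm{SO}(d+1)$. They then synchronize the mapped measurements. The construction applies to all Cartan motion groups. Its justification is local: when $\lambda$ is large compared with the measured translations, a consistent triangle is mapped to one that is consistent up to $O(\lambda^{-2})$. This is negligible next to the mapped translations, which have order $\lambda^{-1}$.

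In a sensor network, however, the scene may be much larger than $\lambda$ even though every measurement is much smaller. For $d=1$ this does no harm. The line is wound around a circle, the compact problem has an exact solution, and the scene is recovered by adding up the short increments along the edges. This is phase unwrapping [11]. We ask what remains of it in higher dimensions. *How inconsistent can exact data become after contraction, and how much of the translations does the best compact solution retain?*

The answer is governed by one number $\Gamma$, which we call the retained dimension. Let $m$ be the dimension of the translation space. On every graph, the optimal cost is at most $1-\Gamma/m$ times the energy of the scaled translations, and large grids approach this bound (Proposition 3.3). On such grids, the relative translations read from an optimal solution have regression coefficient $\Gamma/m$ on the true ones (Proposition 4.2).

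Our main result, Proposition 3.7, is the value of $\Gamma$ for all classical types. For $\mathrm{SE}(d)$ it equals $1$ in every dimension. For the matrix motion group of real $d\times\ell$ matrices it equals $\min(d,\ell)$. For complex or quaternionic matrices it is instead the harmonic mean $2d\ell/(d+\ell)$. In each case a commutative solution is asymptotically optimal. We certify this by a spectral bound in a suitable representation, which for rigid motions is the spin representation. The standard semidefinite relaxation cannot serve this purpose, since it is not tight on these noiseless instances. Commutative solutions are not always optimal: for the motion group associated with $G_2$ we construct a solution that beats every torus.

Section 2 sets up the problem and reviews related work. Section 3 determines the worst case. Section 4 draws conclusions about the choice of $\lambda$, the shape of optimal solutions, and semidefinite relaxation. Three proofs are deferred to Appendix A.

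## 2 Synchronization via contraction – background

### 2.1 Cartan motion groups and the contracted problem

Let $G\subset \mathrm U(N)$ be a compact Lie group with semisimple Lie algebra $\mathfrak g$. We use the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$ and the Frobenius norm $\|\cdot\|$, and we denote orthogonal projections by $\Pi$. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the decomposition into the $\pm1$ eigenspaces of an isometric involutive automorphism. Let $K$ be a closed subgroup with Lie algebra $\mathfrak k$ such that $G=\exp(\mathfrak p)K$. The Cartan motion group $G_0=K\ltimes\mathfrak p$ and its contraction maps [7] are given by
$$(k_1,v_1)(k_2,v_2)=(k_1k_2,\;v_1+\mathrm{Ad}_{k_1}v_2),\qquad \Psi_\lambda(k,v)=\exp(v/\lambda)\,k .$$

We assume that $G_0$ is irreducible, meaning that $K$ acts irreducibly on $\mathfrak p\ne0$. We identify $\mathfrak p$ with $\mathbb R^m$ by an orthonormal basis $e_1,\dots,e_m$. By Schur's lemma,
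$$\int_K\langle \mathrm{Ad}_ku,e_a\rangle\langle \mathrm{Ad}_ku,e_b\rangle\,dk=\delta_{ab}\frac{\|u\|^2}{m},\qquad u\in\mathfrak p. \tag{1}$$

A *clean instance* consists of a finite graph with edge set $\mathcal E$, weights $w_{ij}>0$, and exact measurements $g_{ij}=g_ig_j^{-1}$. Write $g_i=(k_i,\mathrm{Ad}_{k_i}x_i)$ and call $\{x_i\}\subset\mathfrak p$ the *scene*. With $x_{ij}=x_i-x_j$ we have
$$g_{ij}=(k_ik_j^{-1},v_{ij}),\qquad v_{ij}=\mathrm{Ad}_{k_i}x_{ij},\qquad \Psi_\lambda(g_{ij})=k_i\,e^{x_{ij}/\lambda}\,k_j^{-1}.$$
We assume that the measured $v_{ij}$ are not all zero.

The compact problem of [14] is to fit $Q_iQ_j^{-1}$ to $\Psi_\lambda(g_{ij})$ by least squares, with $Q_i\in G$. We normalize its cost by the energy of the scaled translations and substitute $Q_i=k_iU_i$:
$$\operatorname{cost}_\lambda=\frac{\sum_{\mathcal E} w_{ij}\|Q_iQ_j^{-1}-\Psi_\lambda(g_{ij})\|^2}{\lambda^{-2}\sum_{\mathcal E} w_{ij}\|v_{ij}\|^2}
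=\frac{\sum_{\mathcal E} w_{ij}\|U_i-e^{x_{ij}/\lambda}U_j\|^2}{\lambda^{-2}\sum_{\mathcal E} w_{ij}\|x_{ij}\|^2}. \tag{2}$$
The *frustration* $F_\lambda$ of the instance is the minimum of (2) over $U_i\in G$. The choice $U_i=I$, which discards the translations, shows that $F_\lambda\le1$.

**Example 2.1 (Grids).** Fix $r\ge1$. Take the scene $\{0,\dots,L-1\}^m$ with arbitrary $k_i$, and join points at distance at most $r$ by edges of weight one. The *large grid limit* is
$$\lambda\to\infty,\qquad L/\lambda\to\infty .$$
All measured translations have norm at most $r$. Hence the lower bound on $\lambda$ prescribed in [14, Section 5.1.2] holds with a growing margin.

### 2.2 An overview of related results

The bias of contraction on clean data is observed in [14, Corollary 4.4], which bounds the distortion of each measurement by $O(\lambda^{-2})$ with a constant that depends on the unknown elements. The same approximate homomorphism property is used for image processing in [3]. These are local upper bounds. To our knowledge, neither the worst case over scenes nor the structure of the minimizers has been studied. Recent recovery guarantees for $\mathrm{SE}(3)$, such as [17], work with a non-compact representation instead. The comparison of frustration with the spectrum of a connection Laplacian goes back to [2].

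The continuum limit of (2) is the squared $L^2$ distance from a constant connection to the flat ones. Minimizing such a distance is the Landau gauge problem [6], and constant $\mathrm{SU}(2)$ potentials in the plane are considered in this context in [13]. Related energies for sphere-valued fields describe chiral magnets [9, 15], and we borrow from that literature the completion of squares in Appendix A.3. For $\mathrm{SE}(2)$, the operator behind our spectral bound is the Rashba Hamiltonian [5], whose spectral minimum is classical. Our passage from grids to the continuum is a standard compactness argument, as in [1].

## 3 The worst-case frustration

### 3.1 A continuous model

Let $C\subset\mathfrak p$ be an open cube with sides parallel to the axes. For a unitary-valued map $U$ of Sobolev class $H^1$ on $C$, put $\omega_u=(\partial_uU)U^{-1}$ and $\omega_a=\omega_{e_a}$. With $C_T=(0,T)^m$, define
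$$E(U;C)=\int_C\sum_{a=1}^m\|\omega_a-e_a\|^2,\qquad \varepsilon(T)=T^{-m}\inf_{U\in H^1(C_T;G)}E(U;C_T).$$
Differentiating $e^{-tu}U(y+tu)$ in $t$ gives
$$\|U(y+u)-e^uU(y)\|\le\int_0^1\|\omega_u(y+tu)-u\|\,dt . \tag{3}$$
For each $u$, this holds for almost every $y$ such that the segment lies in $C$.

The first lemma turns a map on a cube into a solution on an arbitrary graph.

**Lemma 3.1.** *Suppose that the scene lies in a ball of radius $\rho\lambda$, and let $T>2\rho$. For every $U\in H^1(C_T;\mathrm U(N))$ there are unitary matrices $U_i$ with*
$$\operatorname{cost}_\lambda\le \frac{E(U;C_T)}{m\,(T-2\rho)^m}.$$
*If $U$ takes values in $G$, they can be chosen in $G$.*

*Proof.* Translate the scene so that $y_i=x_i/\lambda$ has norm at most $\rho$. Choose $k\in K$ and $z\in(\rho,T-\rho)^m$ uniformly and independently, and set
$$U_i=k^{-1}U(z+\mathrm{Ad}_ky_i).$$
The residual on the edge $(i,j)$ is the left side of (3), with $y=z+\mathrm{Ad}_ky_j$ and $u=\mathrm{Ad}_k(y_i-y_j)$. By Cauchy–Schwarz, its mean square over $z$ is at most $(T-2\rho)^{-m}\int_{C_T}\|\omega_u-u\|^2$. Since $\omega_u-u$ is linear in $u$, (1) shows that the mean of this integral over $k$ is $\|y_i-y_j\|^2E(U;C_T)/m$. Summing over the edges bounds the expected cost as claimed. ∎

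The second lemma goes in the opposite direction for grids.

**Lemma 3.2.** *Fix $T>0$. For grids with $\lambda\to\infty$ and $t=L/(\lambda T)\ge1$,*
$$F_\lambda\ge\Big(\frac{\lfloor t\rfloor}{t}\Big)^m\frac{\varepsilon(T)}m-o(1).$$

See Appendix A.1 for the proof. Together, the two lemmas show that grids are the worst instances.

**Proposition 3.3.** *The limit $\Gamma=m-\lim_{T\to\infty}\varepsilon(T)$ exists. For every clean instance and every $\lambda>0$,*
$$F_\lambda\le1-\Gamma/m .$$
*In the large grid limit, $F_\lambda\to1-\Gamma/m$.*

*Proof.* By Lemma 3.1, every instance satisfies $mF_\lambda\le\liminf_{T\to\infty}\varepsilon(T)$. By Lemma 3.2, $\liminf mF_\lambda\ge\sup_T\varepsilon(T)$ in the large grid limit. Hence $\varepsilon(T)$ converges to its supremum, and both claims follow. ∎

We call $\Gamma$ the *retained dimension* of $G_0$.

### 3.2 Bounds from tori and from representations

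For an abelian subalgebra $\mathfrak t\subset\mathfrak g$ with orthonormal basis $H_j$, let
$$\tau(\mathfrak t)=\sum_a\|\Pi_{\mathfrak t}e_a\|^2=\sum_j\|\Pi_{\mathfrak p}H_j\|^2 .$$
The map $U(y)=\exp(\Pi_{\mathfrak t}y)$ has $\omega_a=\Pi_{\mathfrak t}e_a$, so its energy density is $m-\tau(\mathfrak t)$. Therefore
$$\Gamma\ge\tau(\mathfrak t). \tag{4}$$
In particular, $\Gamma$ is at least the rank of $G/K$, which is the dimension of a maximal abelian subspace of $\mathfrak p$. By (3) and the cubic symmetry of the grid, the *torus solution* $U_i=\exp(\Pi_{\mathfrak t}x_i/\lambda)$ has cost at most $1-\tau(\mathfrak t)/m$ on every grid.

To bound $\Gamma$ from above, we use representations of $\mathfrak g$. They need not come from representations of $G$.

**Proposition 3.4.** *Let $\pi$ be a representation of $\mathfrak g$ by skew-Hermitian $D\times D$ matrices. Suppose that for some $c,\beta>0$,*
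$$\|\pi(X)\|^2=c\|X\|^2\quad(X\in\mathfrak g),\qquad \|\pi(\xi)\|_{\mathrm{op}}^2\le\beta\|\xi\|^2\quad(\xi\in\mathfrak p).$$

*(i) Then $\Gamma\le D\beta/c$.*

*(ii) Suppose in addition that $\mathbb C^D$ is the orthogonal sum of two subspaces, of dimensions $D_+$ and $D_-$, which every $\pi(\xi)$ with $\xi\in\mathfrak p$ maps into each other. Then $\Gamma\le 4D_+D_-\beta/(Dc)$.*

*Proof.* We first find a Hermitian matrix $B$ such that
$$2|z^*\pi(\xi)z|\le\|\xi\|^2|z|^2+z^*Bz,\qquad \xi\in\mathfrak p,\ z\in\mathbb C^D. \tag{5}$$
In case (i) take $B=\beta I$. In case (ii) the left side is at most $4\sqrt\beta\,\|\xi\||z_+||z_-|$. Split this quantity in proportions $t$ and $1-t$, and bound each part by a sum of two squares. The result is
$$\big(\|\xi\|^2|z_-|^2+4\beta t^2|z_+|^2\big)+\big(\|\xi\|^2|z_+|^2+4\beta(1-t)^2|z_-|^2\big).$$
Thus $B=4\beta\big(t^2\Pi_++(1-t)^2\Pi_-\big)$ satisfies (5). For $t=D_-/D$ its trace is $4\beta D_+D_-/D$. In both cases it remains to show that $\Gamma\le\operatorname{tr}B/c$.

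By (5),
$$\sum_a|(i\xi_a-\pi(e_a))z|^2\ge z^*Mz,\qquad M=\sum_a\pi(e_a)^*\pi(e_a)-B .$$
The matrix $M$ does not depend on $\xi$, so Plancherel's theorem gives
$$\int\sum_a|\partial_a\phi-\pi(e_a)\phi|^2\ge\int\phi^*M\phi,\qquad \phi\in H^1(\mathbb R^m;\mathbb C^D). \tag{6}$$

Let $U\in H^1(C_T;G)$. It takes values in a single component of $G$. After right multiplication by a constant, which preserves the energy, this is the identity component. We use the following lifting theorem [4]: an $H^1$ map from a ball into a compact connected Riemannian manifold has an $H^1$ lift to the universal cover. It also applies to a cube, by a bi-Lipschitz change of variables. The representation $\pi$ integrates to the universal cover. Composing it with the lift gives a unitary-valued map $W\in H^1$ with $\partial_aW=\pi(\omega_a)W$.

Let $\chi(y)=\min\{1,\operatorname{dist}(y,\mathbb R^m\setminus C_T)\}$. Then
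$$\partial_a(\chi W)-\pi(e_a)\chi W=\big((\partial_a\chi)I+\chi\,\pi(\omega_a-e_a)\big)W .$$
The two terms in parentheses are orthogonal, one being Hermitian and the other skew-Hermitian. Apply (6) to the columns of $\chi W$ and add. Since $\operatorname{tr}(W^*MW)=cm-\operatorname{tr}B$, we obtain
$$c\,E(U;C_T)+D\int|\nabla\chi|^2\ge(cm-\operatorname{tr}B)\int\chi^2 .$$
Here $\int|\nabla\chi|^2=O(T^{m-1})$ and $\int\chi^2=T^m+O(T^{m-1})$. Dividing by $cT^m$ and letting $T\to\infty$ completes the proof. ∎

**Corollary 3.5.** *Suppose that $\mathfrak g$ is simple and has a nontrivial representation whose weights all have the same length. Then $\Gamma\le\operatorname{rank}\mathfrak g$.*

*Proof.* Let $b$ be the common length, so that we may take $\beta=b^2$. The constant $c$ exists by simplicity. Summing $\|\pi(H)\|^2=c$ over an orthonormal basis of a Cartan subalgebra gives $Db^2=c\operatorname{rank}\mathfrak g$. Now apply Proposition 3.4(i). ∎

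Every classical simple algebra has such a representation: the defining one for $\mathfrak{su}(n)$ and $\mathfrak{sp}(n)$, and the spin representation for $\mathfrak{so}(n)$.

### 3.3 The Euclidean and matrix motion groups

The matrix motion group $\mathrm{MMG}(d,\ell)$ has $G=\mathrm O(d+\ell)$ and $K=\mathrm O(d)\times\mathrm O(\ell)$. Its space $\mathfrak p$ consists of the matrices $\left[\begin{smallmatrix}0&P\\-P^T&0\end{smallmatrix}\right]$ with $P\in\mathbb R^{d\times\ell}$. The group $\mathrm{SE}(d)$ has the same Lie algebras with $\ell=1$.

**Proposition 3.6.** *Let $d\ge2$ and $1\le\ell\le d$. Then $\Gamma=1$ for $\mathrm{SE}(d)$, and $\Gamma=\ell$ for $\mathrm{MMG}(d,\ell)$. In both cases the supremum of $F_\lambda$ over clean instances is $1-1/d$.*

*Proof.* The rank of $G/K$ is $\ell$, so $\Gamma\ge\ell$.

Let $\pi$ be the spin representation of $\mathfrak{so}(d+\ell)$. If $X$ has rotation angles $\theta_j$, then $\|X\|^2=2\sum\theta_j^2$, and the eigenvalues of $\pi(X)$ are $\frac i2\sum\pm\theta_j$ over all choices of signs. Hence $c=D/8$. An element $\xi\in\mathfrak p$ has at most $\ell$ nonzero angles, namely the singular values of $P$. Therefore
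$$\|\pi(\xi)\|_{\mathrm{op}}^2=\tfrac14\Big(\sum|\theta_j|\Big)^2\le\tfrac\ell8\|\xi\|^2 .$$
Proposition 3.4(i) gives $\Gamma\le\ell$.

The last claim follows from Proposition 3.3 with $m=d\ell$. It holds for each fixed $\lambda$, because (2) is unchanged when the scene and $\lambda$ are scaled together. ∎

### 3.4 The classical Cartan motion groups

Up to coverings and components, the table below contains all irreducible pairs $(G,K)$ of classical type [8]. Here $d,\ell$ are as in Proposition 3.6, $p,q\ge1$, and $n\ge2$, with $n\ge3$ for $\mathrm{SO}(2n)$. In the last row, $H$ is a compact connected simple classical group.

| $G$ | $K$ | $m$ | rank of $G/K$ | $\Gamma$ |
|---|---|---|---|---|
| $\mathrm O(d+\ell)$ | $\mathrm O(d)\times\mathrm O(\ell)$ | $d\ell$ | $\ell$ | $\ell$ |
| $\mathrm{SU}(p+q)$ | $\mathrm S(\mathrm U(p)\times\mathrm U(q))$ | $2pq$ | $\min(p,q)$ | $2pq/(p+q)$ |
| $\mathrm{Sp}(p+q)$ | $\mathrm{Sp}(p)\times\mathrm{Sp}(q)$ | $4pq$ | $\min(p,q)$ | $2pq/(p+q)$ |
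| $\mathrm{SU}(n)$ | $\mathrm{SO}(n)$ | $(n-1)(n+2)/2$ | $n-1$ | $n-1$ |
| $\mathrm{SU}(2n)$ | $\mathrm{Sp}(n)$ | $(n-1)(2n+1)$ | $n-1$ | $n-1$ |
| $\mathrm{Sp}(n)$ | $\mathrm U(n)$ | $n(n+1)$ | $n$ | $n$ |
| $\mathrm{SO}(2n)$ | $\mathrm U(n)$ | $n(n-1)$ | $\lfloor n/2\rfloor$ | $n/2$ |
| $H\times H$ | diagonal $H$ | $\dim H$ | $\operatorname{rank}H$ | $\operatorname{rank}H$ |

**Proposition 3.7.** *The retained dimensions of the classical Cartan motion groups are as listed. In every case $\Gamma=\max_{\mathfrak t}\tau(\mathfrak t)$, so a torus solution is optimal in the large grid limit.*

The proof matches (4) with Proposition 3.4 row by row, and appears in Appendix A.2. In three of the families $\Gamma$ can exceed the rank. The Lie algebra of the best torus then mixes the two components of the Cartan decomposition.

### 3.5 An exceptional case

A map with values in a torus with Lie algebra $\mathfrak t$ has $\omega_a\in\mathfrak t$, so its energy density is at least $m-\tau(\mathfrak t)$. The next result shows that other maps can do strictly better.

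**Proposition 3.8.** *Let $G=G_2$ and $K=\mathrm{SO}(4)$, so that $m=8$. Every abelian subalgebra has $\tau(\mathfrak t)\le2$, whereas*
$$\frac{21}{10}\le\Gamma\le\frac{16}{7}.$$

*Proof.* We have $\tau(\mathfrak t)\le\dim\mathfrak t\le2$.

Let $\alpha_1$ and $\alpha_2$ be the short and long simple roots, and let $\alpha_0=-3\alpha_1-2\alpha_2$. The involution is conjugation by the torus element on which both simple roots take the value $-1$. Thus $\mathfrak p_{\mathbb C}$ is the sum of the eight root spaces of odd height, which include those of $\alpha_0,\alpha_1,\alpha_2$.

Choose root vectors $Z_j$ for $\alpha_j$ with $\|Z_j\|=1$. Then $[Z_j,Z_j^*]$ is dual to $\alpha_j$ under the trace form. For $j\ne l$ we have $[Z_j,Z_l^*]=0$, since $\alpha_j-\alpha_l$ is not a root. As $\alpha_0+3\alpha_1+2\alpha_2=0$, the matrix $Z_0+\sqrt3Z_1+\sqrt2Z_2$ is normal. (It is Kostant's cyclic element [12].) The six elements
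$$X_j=(Z_j-Z_j^*)/\sqrt2,\qquad Y_j=i(Z_j+Z_j^*)/\sqrt2$$
are orthonormal in $\mathfrak p$, and normality says that
$$X=X_0+\sqrt3X_1+\sqrt2X_2\quad\text{and}\quad Y=Y_0+\sqrt3Y_1+\sqrt2Y_2$$
commute. Moreover, $X_0$ commutes with $X_1$ and $Y_1$, because $\alpha_0\pm\alpha_1$ are not roots.

The energy density does not depend on the orthonormal basis, so take $e_1=X_0$, $e_2=X_1$, $e_3=Y_1$. Define
$$U(y)=V(y)\exp\!\Big(\tfrac{\sqrt3}5y_2X+\tfrac{\sqrt3}6y_3Y\Big),\qquad V(y)=\exp\!\Big(\big(y_1-\tfrac{\sqrt3}5y_2\big)X_0\Big).$$
Since $\mathrm{Ad}_V$ fixes $X_0$, $X_1$ and $Y_1$, we find $\omega_1=e_1$ and
$$\omega_2-e_2=\mathrm{Ad}_V\Big(-\tfrac25X_1+\tfrac{\sqrt6}5X_2\Big),\qquad
\omega_3-e_3=\mathrm{Ad}_V\Big(\tfrac{\sqrt3}6Y_0-\tfrac12Y_1+\tfrac{\sqrt6}6Y_2\Big).$$
The other five $\omega_a$ vanish. The energy density is therefore $\frac25+\frac12+5=8-\frac{21}{10}$, which proves the lower bound.

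For the upper bound use the seven-dimensional representation. Its weights are zero and the short roots, of heights $\pm1,\pm2,\pm3$. The parity of the height splits it as in Proposition 3.4(ii), with $D_+=3$ and $D_-=4$. As in Corollary 3.5, we have $2c=6\|\alpha_1\|^2$ and may take $\beta=\|\alpha_1\|^2$. This gives $\Gamma\le16/7$. ∎

## 4 Application to synchronization

### 4.1 Choosing $\lambda$

The length with which $\lambda$ must be compared is the size of the whole scene.

**Proposition 4.1.** *If the scene lies in a ball of radius $R$, then $F_\lambda\le R^2/\lambda^2$. For grids with $\lambda\to\infty$, we have $F_\lambda\to0$ if and only if $L/\lambda\to0$.*

*Proof.* Center the ball at the origin and take $U(y)=e^y$. Then $\omega_u(y)=\int_0^1\mathrm{Ad}_{\exp(ty)}u\,dt$, so
$$\|\omega_u-u\|\le\tfrac12\|[y,u]\|\le\|y\|\|u\|.$$
Applying (3) with $U_i=U(x_i/\lambda)$ gives the first claim, and with it the "if" part.

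For the converse, suppose that $L/\lambda\ge T>0$ along a subsequence. Lemma 3.2 gives $F_\lambda\ge2^{-m}\varepsilon(T)/m-o(1)$ there, so it suffices to show that $\varepsilon(T)>0$. The infimum defining $\varepsilon(T)$ is attained, by Rellich's theorem and weak lower semicontinuity. A map of zero energy satisfies $\partial_aU=e_aU$, and equality of mixed derivatives forces $[e_a,e_b]=0$. Then $\mathfrak p$ would be an abelian ideal, contradicting semisimplicity. ∎

The synthetic rigid motion experiments in [14] use scenes much smaller than $\lambda$, so they lie in the favorable regime.

### 4.2 What the optimal solution retains

Call a sequence of solutions *asymptotically optimal* if $\operatorname{cost}_\lambda\to1-\Gamma/m$ in the large grid limit. Exact minimizers are an example. To unwrap a solution, we read a translation from each edge by writing
$$Q_iQ_j^{-1}\in\exp(\hat v_{ij}/\lambda)K,$$
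with $\hat v_{ij}\in\mathfrak p$ of least norm.

**Proposition 4.2.** *Every asymptotically optimal sequence satisfies*
$$\frac{\sum_{\mathcal E}\langle\hat v_{ij},v_{ij}\rangle}{\sum_{\mathcal E}\|v_{ij}\|^2}\longrightarrow\frac\Gamma m .$$
*For $\mathrm{SE}(d)$ the limit is $1/d$.*

*Proof.* Put $\gamma=\Gamma/m$, $\Sigma=\sum\|x_{ij}\|^2$, and
$$a=\frac{\lambda^2}\Sigma\sum\|U_iU_j^{-1}-I\|^2,\qquad b=\frac\lambda\Sigma\sum\langle U_iU_j^{-1}-I,\,x_{ij}\rangle .$$
Both are bounded because the cost is bounded. Pass to a subsequence on which they converge, and use the same letters for the limits.

For fixed $t>0$, evaluate the same $U_i$ in the problem with parameter $\lambda/t$. Since $e^{tx_{ij}/\lambda}=I+tx_{ij}/\lambda+O(\lambda^{-2})$ uniformly,
$$t^2\operatorname{cost}_{\lambda/t}\to a-2tb+t^2 .$$
Proposition 3.3 now gives $a-2tb+\gamma t^2\ge0$ for all $t>0$, with equality at $t=1$. Hence $a=b=\gamma$.

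For $U\in G$, let $\zeta(U)\in\mathfrak p$ have least norm subject to $U\in\exp(\zeta(U))K$. Then
$$\zeta(U)=\Pi_{\mathfrak p}(U-I)+O(\|U-I\|^2)$$
uniformly on $G$. Near $I$ this follows from the inverse function theorem, and elsewhere from the boundedness of $\zeta$. Since $\hat v_{ij}=\lambda\,\mathrm{Ad}_{k_i}\zeta(U_iU_j^{-1})$, the ratio in the statement differs from the expression defining $b$ by $O(1/\lambda)$. ∎

This describes an average, so it would be compatible with a uniform shrinkage that rescaling could undo. In the plane we can show that a direction is actually lost. Put $h=1/\lambda$ and regard a solution as a step map $U_h$ on $C_{Lh}$, equal to $U_i$ on the cell $hx_i+[0,h)^m$. Extend it by $I$ outside this cube.

**Proposition 4.3.** *Let $G_0=\mathrm{SE}(2)$ and take an asymptotically optimal sequence. Fix $T>0$, and let $z$ be uniformly distributed in $C_{Lh}$. Then*
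$$\min_{u,\,U_0}\int_{C_T}\big\|U_h(z+y)-\exp(\langle y,u\rangle u)\,U_0\big\|^2dy\longrightarrow0$$
*in probability, where $u$ ranges over the unit vectors of $\mathfrak p$ and $U_0$ over $\mathrm{SO}(3)$.*

See Appendix A.3 for the proof. To interpret the result, let $\nu\in S^2$ be the pole fixed by $K$. The solution places vertex $i$ at the point $Q_i^{-1}\nu=U_i^{-1}\nu$ of the sphere. In all but a vanishing fraction of the windows of side $T\lambda$, these points concentrate on one great circle, and asymptotically they depend on only one coordinate of $x_i$.

### 4.3 Notes on the semidefinite relaxation

For $G\subset\mathrm O(N)$, the standard relaxation replaces $Q_iQ_j^T$ by the blocks $M_{ij}$ of a real positive semidefinite matrix with $M_{ii}=I$. It minimizes
$$\sum_{\mathcal E} w_{ij}\big(2N-2\langle M_{ij},\Psi_\lambda(g_{ij})\rangle\big).$$
We normalize its value as in (2).

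**Corollary 4.4.** *For $\mathrm{MMG}(d,\ell)$, and for $\mathrm{SE}(d)$ with $\ell=1$, the relaxation has value at most $1-2/(d+\ell)$ on every clean instance. If $d>\ell$, it is therefore not tight in the large grid limit.*

*Proof.* Let $N=d+\ell$. For any $Q_i\in\mathrm U(N)$, the blocks $M_{ij}=\operatorname{Re}(Q_iQ_j^*)$ are feasible. Their normalized objective equals (2), because the data are real.

By the Schur–Horn theorem [10], there is a real orthogonal projection of rank $\ell$ on $\mathbb R^N$ with constant diagonal. Equivalently, $\mathbb R^d\oplus\mathbb R^\ell$ has an orthonormal basis $(a_j,b_j)$ with $|b_j|^2=\ell/N$ for all $j$. Put $\psi_j=(a_j,ib_j)$. The matrices $H_j=i\psi_j\psi_j^*$ form an orthonormal basis of an abelian subalgebra $\mathfrak t\subset\mathfrak u(N)$. The upper right block of $H_j$ is the real matrix $a_jb_j^T$, so
$$\tau(\mathfrak t)=\sum_j2|a_j|^2|b_j|^2=2d\ell/N .$$
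Apply Lemma 3.1 to $U(y)=\exp(\Pi_{\mathfrak t}y)$ and let $T\to\infty$. This gives the bound $1-2/N$, which is less than $1-1/d$ when $d>\ell$. ∎

For $\mathrm{SE}(3)$, the true optimum tends to $2/3$, while the relaxed value never exceeds $1/2$.

## 5 Conclusion

The small local defect of a contraction accumulates over a large scene until it accounts for a fixed fraction of the translational energy. We determined this fraction for all classical irreducible Cartan motion groups, and showed that grids are the worst case. The results concern the least squares cost and do not address robust costs.

Two questions remain. The first is the value of $\Gamma$ for the exceptional types, where Proposition 3.8 shows that tori do not always give the answer. The second is the classification of optimal solutions for $\mathrm{SE}(d)$ with $d\ge3$. Proposition 4.3 does not extend verbatim, since every maximal torus of $\mathrm{SO}(4)$ has $\tau(\mathfrak t)=1$ and is therefore optimal.

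## A Complementary proofs

### A.1 Proof of Lemma 3.2

Let $S=\{s\in\mathbb Z^m:0<\|s\|\le r\}$ and $\sigma=\sum_{s\in S}\|s\|^2$. Cubic symmetry gives $\sum_{s\in S}ss^T=(\sigma/m)I$. For a cube $C$ define
$$E_h(U;C)=\frac m{\sigma h^2}\sum_{s\in S}\int_{C\cap(C-hs)}\|U(y+hs)-e^{hs}U(y)\|^2dy .$$
This energy is translation invariant and superadditive over disjoint subcubes.

Let $U_h$ be the step map of a solution on the grid, as defined before Proposition 4.3. The numerator of (2) equals $\sigma h^{2-m}E_h(U_h;C_{Lh})/(2m)$. The denominator equals $\frac12h^2\sigma L^m(1+O(1/L))$. Hence
$$\operatorname{cost}_\lambda=\big(1+O(1/L)\big)\frac{E_h(U_h;C_{Lh})}{m\,(Lh)^m}. \tag{7}$$

We need one auxiliary lemma.

**Lemma A.1.** *Let $h\to0$, and let $V_h\colon C\to G$ be constant on the cells of a translate of $h\mathbb Z^m$. If $E_h(V_h;C)$ is bounded, then a subsequence converges in $L^2(C)$ to some $V\in H^1(C;G)$. Along this subsequence, $E(V;C)\le\liminf E_h(V_h;C)$.*

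*Proof.* Since $e_a\in S$ and $\|e^{he_a}-I\|\le h$, the coordinate difference quotients of $V_h$ are bounded in $L^2$. On each cube compactly contained in $C$, the multilinear interpolants of $V_h$ are therefore bounded in $H^1$, and they differ from $V_h$ by $O(h)$ in $L^2$. Rellich's theorem, a diagonal argument and the compactness of $G$ give a $G$-valued subsequential limit $V$ in $L^2(C)$.

For each $s\in S$,
$$h^{-1}\big(V_h(\cdot+hs)-e^{hs}V_h\big)\to\partial_sV-sV$$
in distributions, and hence weakly in $L^2$ on the smaller cubes. Weak lower semicontinuity and exhaustion of $C$ give
$$\liminf E_h(V_h;C)\ge\frac m\sigma\sum_{s\in S}\int_C\|\partial_sV-sV\|^2=E(V;C).$$
In particular, $V\in H^1(C;G)$. ∎

By Lemma A.1, every $G$-valued step map of mesh $h$ on a cube of side $T$ has $E_h\ge T^m\varepsilon(T)-o(1)$, uniformly as $h\to0$. The cube $C_{Lh}$ has side $tT$, so it contains $\lfloor t\rfloor^m$ disjoint cubes of side $T$. Superadditivity and (7) now prove Lemma 3.2. ∎

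### A.2 Proof of Proposition 3.7

The first row is Proposition 3.6. For each other row we find an abelian subalgebra for which (4) meets the bound of Proposition 3.4. Both bounds depend only on the Lie algebras, and neither changes when the inner product is rescaled. In the last four cases below we use the defining complex representation, for which $c=1$.

*The pairs $(\mathrm{SU}(n),\mathrm{SO}(n))$ and $(\mathrm{Sp}(n),\mathrm U(n))$.* Here the rank of $G/K$ equals the rank of $\mathfrak g$, so Corollary 3.5 gives the result.

*The pair $(H\times H,H)$.* Here $\mathfrak p=\{(X,-X)\}$, and the rank of $G/K$ is $\operatorname{rank}H$. Let $\pi_0$ be a representation of the Lie algebra of $H$ as in Corollary 3.5. Its constants satisfy $D_0\beta_0/c_0=\operatorname{rank}H$, and its operator norm bound holds on the whole algebra. For $\pi(X,Y)=\pi_0(X)\oplus\pi_0(Y)$ we have $D=2D_0$, $c=c_0$ and $\beta=\beta_0/2$. Thus $\Gamma\le\operatorname{rank}H$.

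*The pair $(\mathrm{SU}(2n),\mathrm{Sp}(n))$.* An element $\xi\in\mathfrak p$ is $i$ times a traceless quaternionic Hermitian matrix. Its eigenvalues are $i\theta_1,\dots,i\theta_n$, each repeated twice, with $\sum\theta_j=0$. Hence
$$\theta_j^2\le\frac{n-1}n\sum_l\theta_l^2=\frac{n-1}{2n}\|\xi\|^2 .$$
With $D=2n$, Proposition 3.4(i) gives $\Gamma\le n-1$, which is the rank of $G/K$.

*The pair $(\mathrm{SO}(2n),\mathrm U(n))$.* Let $J$ be the complex structure, so that $\mathfrak p$ consists of the skew-symmetric matrices that anticommute with $J$. For $\xi\in\mathfrak p$, the matrix $J\xi$ is also skew-symmetric. If $\xi^2v=-\theta^2v$ with $\theta\ne0$ and $v\ne0$, then $v,\xi v,Jv,J\xi v$ are orthogonal nonzero vectors in the same eigenspace of $\xi^2$. We may therefore take $\beta=1/4$, and Proposition 3.4(i) gives $\Gamma\le n/2$.

Conversely, let $f_1,Jf_1,\dots,f_n,Jf_n$ be an orthonormal basis. Let $H_j$ be the unit generator of rotations in the plane spanned by $f_j$ and $Jf_{j+1}$, with indices modulo $n$. These planes are mutually orthogonal, so the $H_j$ commute. Each plane is also orthogonal to its image under $J$. Thus $\Pi_{\mathfrak p}H_j=\frac12(H_j-JH_jJ^{-1})$ has squared norm $1/2$, and $\tau(\mathfrak t)=n/2$.

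*The pair $(\mathrm{SU}(p+q),\mathrm S(\mathrm U(p)\times\mathrm U(q)))$.* Put $n=p+q$. Elements of $\mathfrak p$ are block off-diagonal, so their nonzero eigenvalues come in opposite pairs, and we may take $\beta=1/2$. Proposition 3.4(ii) with $D_+=p$ and $D_-=q$ gives $\Gamma\le2pq/n$.

Conversely, let $\psi_1,\dots,\psi_n$ be the discrete Fourier basis and $H_j=i\psi_j\psi_j^*$. All entries of $H_j$ have modulus $1/n$, so $\|\Pi_{\mathfrak p}H_j\|^2=2pq/n^2$. The span of the $H_j$ therefore has $\tau=2pq/n$. Its traceless part has the same value, because $iI$ is orthogonal to $\mathfrak p$.

*The pair $(\mathrm{Sp}(p+q),\mathrm{Sp}(p)\times\mathrm{Sp}(q))$.* Again put $n=p+q$. Each opposite pair of eigenvalues now occurs twice, so we may take $\beta=1/4$. Proposition 3.4(ii) with $D_+=2p$ and $D_-=2q$ gives $\Gamma\le2pq/n$. For the converse, regard the matrices $H_j$ of the previous case as quaternionic matrices. The inclusion $\mathfrak u(n)\subset\mathfrak{sp}(n)$ respects the blocks and multiplies all norms by the same constant. Hence $\tau(\mathfrak t)=2pq/n$ again. ∎

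### A.3 Proof of Proposition 4.3

We pass to a random limit map on the whole plane, and then show that it has the stated form.

Let $V_h=U_h(z+\cdot)$. Since $m=2$ and $\operatorname{cost}_\lambda\to1/2$, (7) gives $E_h(U_h;C_{Lh})=(1+o(1))(Lh)^2$. For a fixed square $C$, the event $z+C\subset C_{Lh}$ has probability tending to one. By Fubini's theorem,
$$\mathbb E\big[E_h(V_h;C)\,\mathbf 1_{\{z+C\subset C_{Lh}\}}\big]\le|C|+o(1). \tag{8}$$
So $E_h(V_h;C)$ is bounded in probability for every $C$. By Lemma A.1, the laws of $V_h$ are tight in $L^2_{\mathrm{loc}}(\mathbb R^2)$.

Let $V$ be any subsequential limit in law. Its law is translation invariant, because $Lh\to\infty$. By Skorokhod's theorem we may assume that the convergence is almost sure. Apply Lemma A.1 and Fatou's lemma to $\min\{E_h(V_h;C),M\}$, use (8), and let $M\to\infty$. This shows that $V\in H^1_{\mathrm{loc}}$ almost surely, and that its expected energy density is at most $1$.

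Choose a unit vector $e_3\in\mathfrak k$, so that $[e_1,e_2]=\kappa e_3$ with $\kappa\ne0$. For the map $V$, write
$$\omega_a=A_{a1}e_1+A_{a2}e_2+\Omega_ae_3 .$$
Completing squares gives
$$\sum_a\|\omega_a-e_a\|^2=1+(\operatorname{tr}A-1)^2+(A_{12}-A_{21})^2+|\Omega|^2-2\det A. \tag{9}$$
Differentiating $\omega_a=(\partial_aV)V^*$ gives, in distributions,
$$\partial_1\omega_2-\partial_2\omega_1=\partial_2V\,\partial_1V^*-\partial_1V\,\partial_2V^*=[\omega_1,\omega_2]. \tag{10}$$
The first equality holds for every matrix-valued $H^1$ map, by smooth approximation.

The $\mathfrak k$-component of (10) reads $\partial_1\Omega_2-\partial_2\Omega_1=\kappa\det A$. By translation invariance $\mathbb E\Omega$ is constant, so $\mathbb E\det A=0$. Taking expectations in (9), we conclude that almost surely and almost everywhere,
$$\Omega=0,\qquad A=A^T,\qquad\operatorname{tr}A=1 .$$

With $\Omega=0$, equation (10) gives $\det A=0$ and $\partial_1A_{2b}=\partial_2A_{1b}$ for $b=1,2$. The last two relations are the Cauchy–Riemann equations for
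$$\varphi=A_{11}-\tfrac12-iA_{12}.$$
By Weyl's lemma $\varphi$ is holomorphic. Since $|\varphi|^2=\frac14-\det A=\frac14$, it is constant. Thus $A$ is a constant projection $uu^T$ of rank one, and $\omega_a=\langle e_a,u\rangle u$. It follows that $\exp(-\langle y,u\rangle u)V(y)$ is constant.

Every subsequential limit is therefore almost surely of the stated form. The minimum in the proposition is a continuous function of $V_h\in L^2(C_T)$, so it tends to zero in probability. ∎
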